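\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\eop}{\hspace*{\fill}$\square$}
\title{A short proof of the graphical condition for decomposition\\
with respect to outputs of Boolean control networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zou and Zhu showed that a Boolean control network with $n$ state variables is decomposable with respect to outputs of order $n-s$ if and only if its transition graphs have a common concolorous perfect equal vertex partition with $2^s$ blocks. This paper proves their theorem in full, directly from the definitions. First, their algebraic conditions are recovered without swap matrices. Second, and independently, the graphical condition is proved with no matrices or lemmas. Following the classical coding of a state by its block and its position, a coordinate transformation is read as a table of states, and both implications follow at once. Finally, the refinement condition used to search for the partition and a recent criterion for observability decomposition are each obtained in a few lines.
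\end{abstract}

\section{Introduction}

Boolean networks go back to the work of Kauffman (1969) on genetic regulation. Adding inputs and outputs gives Boolean control networks (BCNs). Much of their control theory is written in terms of the semi-tensor product, which turns logical equations into matrix equations (Cheng, Qi, \& Li, 2011).

A basic structural question is whether a change of coordinates can split off state variables that influence neither the outputs nor the remaining variables. Cheng, Li and Qi (2010) obtained such a form under a regularity assumption. Zou and Zhu (2014; see also 2017) dropped that assumption and characterized decomposability by the existence of a \emph{common concolorous perfect equal vertex partition} (CC-PEVP). Their 2014 proof first establishes three algebraic criteria, using two lemmas on swap matrices and one on non-negative matrices. Each direction of the graphical condition is then a separate matrix computation.

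Several later papers treat neighboring questions. Li, Zhang and Chu (2020) constructed quotients of BCNs. Bi, Zhang, Zhang and Zhang (2023) related invariant dual subspaces to equitable partitions for networks without inputs. Li and Zhu (2023) and Liu and Zhu (2026) studied decompositions whose retained subsystem is observable. Among these, the argument of Liu and Zhu is the closest to ours. It labels a state by its indistinguishability class and its position in the class, and then builds and verifies the matrices of the decomposed system. This labeling is much older. It underlies the serial decomposition of sequential machines by partitions with the \emph{substitution property} (Hartmanis, 1961, 1962; Hartmanis \& Stearns, 1966). In that language, a CC-PEVP is an output-consistent partition with the substitution property and blocks of equal size.

In this paper, we prove the theorem of Zou and Zhu (Theorem 2 below) in two short paragraphs, for every BCN and every order. We use the classical labeling and claim no new decomposition principle. The simplification comes from observing that \emph{every} coordinate transformation is such a labeling, and that the decomposed form only asks two quantities to be independent of the position. Thus no subsystem has to be constructed and verified, and necessity and sufficiency need no separate arguments.

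Section 2 states the problem. Section 3 treats the algebraic conditions. Section 4 proves the main theorem and makes no use of Section 3. Section 5 concerns the search for a CC-PEVP, and Section 6 concludes.

\section{Preliminaries and Problem Statement}

Let $\D=\{0,1\}$, and let $\D^0$ be a one-point set. A logical mapping is an arbitrary map $\D^k\to\D^l$. A BCN is a system
\begin{equation}\label{bcn}
x(t+1)=f(x(t),u(t)),\qquad y(t)=h(x(t)),
\end{equation}
with state $x\in\D^n$, input $u\in\D^m$, output $y\in\D^p$ and logical mappings $f,h$. We write $f_u(x)=f(x,u)$.

A \emph{logical coordinate transformation} is a bijection $G:\D^n\to\D^n$. Fix $0\le s\le n$, and split $z=G(x)$ into $a=(z_1,\dots,z_s)$ and $b=(z_{s+1},\dots,z_n)$. BCN (\ref{bcn}) is \emph{decomposable with respect to outputs of order $n-s$} if some $G$ brings it, for all states and inputs, to the form
\begin{equation}\label{dec}
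\begin{aligned}
a(t+1)&=F_1(a(t),u(t)),\\
b(t+1)&=F_2(a(t),b(t),u(t)),\\
y(t)&=\hat h(a(t)),
\end{aligned}
\end{equation}
with logical mappings $F_1,F_2,\hat h$. The middle equation is no restriction, since $(a,b)$ determines $x$. The other two say that $a(t+1)$ and $y(t)$ do not depend on $b(t)$. The problem is to determine when such a $G$ exists.

The following matrix notation is not needed for the main proof. Let $\delta_k^i$ be the $i$th column of the identity matrix $I_k$, and let $\mathbf 1_k$ be the column of $k$ ones. A matrix $[\delta_k^{i_1},\dots,\delta_k^{i_r}]$, abbreviated $\delta_k[i_1,\dots,i_r]$, is called \emph{logical}. Identify $1$ with $\delta_2^1$, $0$ with $\delta_2^2$, and a tuple with the Kronecker product of its entries. The states become the basis vectors $\delta_{2^n}^i$, and logical mappings correspond exactly to logical matrices. In particular,
\[
f_u(x)=L_jx\ \ \text{for } u=\delta_{2^m}^j,\qquad h(x)=Hx,\qquad G(x)=Tx=a\otimes b,
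\]
where $L_j$ and $H$ are logical and $T$ is a permutation matrix. With $L=[L_1,\dots,L_{2^m}]$, this gives the usual algebraic form $x(t+1)=L(u(t)\otimes x(t))$, $y(t)=Hx(t)$.

\section{Algebraic conditions for decomposability}

The algebraic criteria hold for each transformation separately. Asking that some $T$ satisfy them gives Theorem 1 of Zou and Zhu (2014).

\textbf{Theorem 1.} {\itshape Consider BCN (\ref{bcn}) and a $2^n\times2^n$ permutation matrix $T$. Put $P=I_{2^s}\otimes\mathbf 1_{2^{n-s}}^\tr$ and $Q=PT$. The following are equivalent:

{\upshape(i)} $z=Tx$ brings (\ref{bcn}) to the form (\ref{dec});\\
{\upshape(ii)} $QL(I_{2^m}\otimes T^\tr)=G_1(I_{2^m}\otimes P)$ and $HT^\tr=MP$ for some logical matrices $G_1$, $M$;\\
{\upshape(iii)} $QL_j=G_{1j}Q$ $(1\le j\le 2^m)$ and $H=MQ$ for some logical matrices $G_{1j}$, $M$;\\
{\upshape(iv)} the matrices $QL_jQ^\tr/2^{n-s}$ $(1\le j\le 2^m)$ and $HQ^\tr/2^{n-s}$ are logical.}

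\textbf{Proof.} (i) $\Leftrightarrow$ (iii) We have $Qx=P(a\otimes b)=a$. So the identities in (iii), applied to each state $x$, are the first and last equations of (\ref{dec}).

(ii) $\Leftrightarrow$ (iii) With $G_1=[G_{11},\dots,G_{12^m}]$, the $j$th block of the first identity in (ii) is $QL_jT^\tr=G_{1j}P$. Right multiplication by the invertible matrix $T$ turns these blocks and $HT^\tr=MP$ into (iii).

(iii) $\Leftrightarrow$ (iv) Let $K$ be one of the logical matrices $QL_j$, $H$. The vector $Q^\tr a$ is the sum of the $2^{n-s}$ states $x$ with $Qx=a$. Hence $KQ^\tr a/2^{n-s}$ is the mean of the basis vectors $Kx$ over these states. A mean of basis vectors is a basis vector exactly when they all coincide. So $KQ^\tr/2^{n-s}$ is logical if and only if $Kx$ depends only on $Qx$, that is, if and only if $K=NQ$ for some logical $N$. \eop

\section{The graphical condition for decomposability}

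For each input $u$, the \emph{transition graph} $\mathcal G_u$ has the states as vertices and an edge from each $x$ to $f_u(x)$. It is the digraph with adjacency matrix $L_j$, where $u=\delta_{2^m}^j$. The out-neighborhood of a set $S$ in $\mathcal G_u$ is $f_u(S)$. The \emph{color} of a vertex $x$ is its output $h(x)$.

\textbf{Definition 1} (Zou \& Zhu, 2014). {\itshape A partition of the vertices is \emph{equal} if its blocks have the same size. An equal partition is a \emph{CC-PEVP} of $\{\mathcal G_u\}_{u\in\D^m}$ if

{\upshape(i)} for each block $S$ and each input $u$, the set $f_u(S)$ lies in a single block;\\
{\upshape(ii)} each block has a single color.}

\textbf{Theorem 2} (Zou \& Zhu, 2014). {\itshape Let $0\le s\le n$. BCN (\ref{bcn}) is decomposable with respect to outputs of order $n-s$ if and only if its transition graphs have a CC-PEVP with $2^s$ blocks of size $2^{n-s}$.}

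The idea is to read $a$ as a row index and $b$ as a column index. Zou and Zhu already describe the rows informally, when they motivate the necessity of their condition.

\textbf{Proof of Theorem 2.} A coordinate transformation $G$ is the same thing as a $2^s\times2^{n-s}$ table containing each state once: the entry in row $a$ and column $b$ is $x_{ab}=G^{-1}(a,b)$. The rows form an equal partition with $2^s$ blocks. Every such partition arises in this way, by writing each block in a row of its own. So it suffices to show that a table gives the form (\ref{dec}) if and only if its rows form a CC-PEVP.

At coordinates $(a,b)$ and input $u$, the next value of $a$ is the index of the row containing $f_u(x_{ab})$, and the output is $h(x_{ab})$. The form (\ref{dec}) says exactly that, for all $a$ and $u$, neither of these depends on $b$. For the first, this means that $f_u$ maps row $a$ into a single row. For the second, it means that row $a$ has a single color. These are conditions (i) and (ii) of Definition~1. \eop

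The proof is constructive. Given a CC-PEVP, write its blocks as rows, in any order and with any order inside each row. Then $G(x)$ is the position of $x$ in the table, and $F_1$ and $\hat h$ can be read from any one column.

\textbf{Remark 1.} {\itshape The proof describes all the transformations that give (\ref{dec}): each CC-PEVP with $2^s$ blocks, regarded as an unordered partition, accounts for exactly $(2^s)!\,\big((2^{n-s})!\big)^{2^s}$ of them. The proof also does not use that the sides of the table are powers of two. It applies unchanged to any system with $N_1N_2$ states, where $a$ takes $N_1$ values and $b$ takes $N_2$ values.}

\textbf{Example 1.} The first example of Zou and Zhu (2014) has
\[
L_1=\delta_8[3,1,3,1,1,3,1,3],\quad L_2=\delta_8[4,5,4,5,4,5,4,5],\quad H=\delta_2[2,1,1,1,1,1,1,2].
\]
Write $i$ for the state $\delta_8^i$. A table of states is shown on the left, with the successors and outputs of its entries on the right.
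\[
\begin{array}{c|cc||c|c|c}
a=(z_1,z_2)&z_3=1&z_3=0&u=1&u=0&y\\ \hline
(1,1)&3&6&3,\ 3&4,\ 5&1,\ 1\\
(1,0)&1&8&3,\ 3&4,\ 5&0,\ 0\\
(0,1)&7&2&1,\ 1&4,\ 5&1,\ 1\\
(0,0)&5&4&1,\ 1&4,\ 5&1,\ 1
\end{array}
\]
Each row has one color and is mapped into one row by each input, so the rows form a CC-PEVP. The positions of the states $1,\dots,8$ give $T=\delta_8[3,6,1,8,7,2,5,4]$, and the table reads
\[
\begin{aligned}
z_1(t+1)&=u(t),& z_2(t+1)&=z_1(t)\wedge u(t),\\
z_3(t+1)&=z_3(t)\to u(t),\qquad& y(t)&=z_1(t)\to z_2(t).
\end{aligned}
\]
This is their decomposition of order $1$.

\section{Searching for a CC-PEVP}

Two states $x,x'$ are \emph{indistinguishable} if
\[
h(f_{u_r}\circ\dots\circ f_{u_1}(x))=h(f_{u_r}\circ\dots\circ f_{u_1}(x'))
\quad\text{for all } r\ge0 \text{ and all } u_1,\dots,u_r.
\]
Equivalently, their columns agree in every matrix $HL_{j_1}\cdots L_{j_r}$. Let $\mathcal C$ be the partition into indistinguishability classes. The first assertion below is Proposition 4 and Corollary 1 of Zou and Zhu (2014), on which their search method rests. Both assertions are standard for sequential machines (Hartmanis \& Stearns, 1966).

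\textbf{Proposition 1.} {\itshape Every block of a CC-PEVP lies in a class of $\mathcal C$. The partition $\mathcal C$ itself satisfies {\upshape(i)} and {\upshape(ii)} of Definition 1.}

\textbf{Proof.} Under any common input sequence, two states of one block remain in a common block by (i), and so give equal outputs by (ii). For the second assertion, indistinguishable states have the same color (take $r=0$), and their successors under $u$ are indistinguishable (take $u_1=u$). \eop

\textbf{Corollary 1} (Zou \& Zhu, 2014). {\itshape If BCN (\ref{bcn}) is decomposable with respect to outputs of order $n-s$, then $2^{n-s}$ divides the size of every class of $\mathcal C$. In particular, a class of odd size excludes every positive order.}

\textbf{Proof.} By Theorem 2 and Proposition 1, each class is a disjoint union of blocks of size $2^{n-s}$. \eop

The first and last equations of (\ref{dec}) form a BCN with state $a$. Call this subsystem \emph{observable} if no two distinct values of $a$ are indistinguishable in it.

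\textbf{Corollary 2} (Liu \& Zhu, 2026, Theorem 3). {\itshape BCN (\ref{bcn}) can be brought, for some $0\le s\le n$, to a form (\ref{dec}) with an observable subsystem if and only if all classes of $\mathcal C$ have the same size.}

\textbf{Proof.} In a table that gives (\ref{dec}), two states are indistinguishable exactly when their row indices are indistinguishable in the subsystem. So the subsystem is observable if and only if the rows are the classes of $\mathcal C$, which forces equal sizes. Conversely, if the sizes are equal, the number of classes divides $2^n$ and hence is some $2^s$. By Proposition 1, $\mathcal C$ is then a CC-PEVP, and we take its classes as the rows. \eop

\section{Conclusions}

A coordinate transformation is a table of states, and it decomposes a BCN with respect to outputs exactly when its rows form a CC-PEVP. This proves the theorem of Zou and Zhu at full strength from the definitions, and it lists all the transformations that realize the decomposition. The algebraic criteria are not needed for this purpose and have a short proof of their own. We have not addressed the computational cost of finding a CC-PEVP with the fewest blocks.

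\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bi, D., Zhang, L., Zhang, K., \& Zhang, S. (2023). Structures of $M$-invariant dual subspaces with respect to a Boolean network. arXiv:2301.10961.
\item Cheng, D., Li, Z., \& Qi, H. (2010). Realization of Boolean control networks. \emph{Automatica}, 46, 62--69.
\item Cheng, D., Qi, H., \& Li, Z. (2011). \emph{Analysis and Control of Boolean Networks: A Semi-tensor Product Approach}. Springer.
\item Hartmanis, J. (1961). On the state assignment problem for sequential machines I. \emph{IRE Transactions on Electronic Computers}, EC-10, 157--165.
\item Hartmanis, J. (1962). Loop-free structure of sequential machines. \emph{Information and Control}, 5, 25--43.
\item Hartmanis, J., \& Stearns, R. E. (1966). \emph{Algebraic Structure Theory of Sequential Machines}. Prentice-Hall.
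\item Kauffman, S. A. (1969). Metabolic stability and epigenesis in randomly constructed genetic nets. \emph{Journal of Theoretical Biology}, 22, 437--467.
\item Li, R., Zhang, Q., \& Chu, T. (2020). On quotients of Boolean control networks. arXiv:2007.05200.
\item Li, Y., \& Zhu, J. (2023). Observability decomposition of Boolean control networks. \emph{IEEE Transactions on Automatic Control}, 68, 1267--1274.
\item Liu, M., \& Zhu, J. (2026). On observability decomposition of Boolean control networks. arXiv:2611.32526.
\item Zou, Y., \& Zhu, J. (2014). Decomposition with respect to outputs for Boolean control networks. arXiv:1407.2104.
\item Zou, Y., \& Zhu, J. (2017). Graph theory methods for decomposition w.r.t.\ outputs of Boolean control networks. \emph{Journal of Systems Science and Complexity}, 30. doi:10.1007/s11424-016-5131-3.
\end{list}

\end{document}
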